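# Markov Chain Mirror Descent Without the Decaying Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov chain mirror descent trains a model on a data federation by passing it along a random walk. Zhao's MarchOn method confines every update to a "decaying set", which makes it a Euclidean gradient step up to second order. We ask how fast the gradient of a non-convex loss decreases when this constraint is removed. We determine the worst-case rate, up to absolute constants, for every modulus of continuity of the mirror map's gradient. A constant step size attains this rate, and no deterministic schedule bounded by the inverse smoothness constant improves it. Let $N=T/\tau$, where $T$ is the number of steps and $\tau$ measures mixing. If the mirror map has a $\nu$-Hölder gradient, the squared gradient norm of the loss has order $N^{-\nu/(1+\nu)}$ for $\nu>1/2$, order $N^{-1/3}(\ln N)^{-2/3}$ for $\nu=1/2$, and order $N^{-1/(4-2\nu)}$ for $\nu<1/2$. The transition at $\nu=1/2$ also occurs with independent samples and with exact gradients.

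**Keywords:** Markov chain, Mirror descent, Non-convex loss, Modulus of continuity, Lower bound.

## 1 Introduction

Stochastic mirror descent adapts gradient descent to the geometry of a problem through a strongly convex function $\Phi$, the mirror map. When data are spread over a network, the model can follow a random walk and be updated at each node it visits. The gradients then come from a Markov chain [1].

Zhao [2] proposes such a method, MarchOn, and states the rate $\mathcal O(\ln T/\sqrt T)$ for the average of $\|\nabla f(x_t)\|^2$ when the loss $f$ is non-convex. The statement concerns the ordinary gradient, yet it does not require $\nabla\Phi$ to be Lipschitz. It rests on the *decaying set*, which keeps each update within $\mathcal O(\eta_t^2)$ of a Euclidean step of size $\eta_t$. The mirror map therefore has no first-order effect on MarchOn.

What is the rate when the decaying set is dropped? Where $\nabla\Phi$ varies quickly, the model can almost stand still while the gradient of the loss remains large. So the answer should depend on the modulus of continuity $\omega$ of $\nabla\Phi$.

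In this paper, we find that dependence exactly. We define an explicit function $\mathcal E_\omega$ which converts the gradient norm $\delta$ reached by Euclidean stochastic gradient descent into the gradient norm reached by mirror descent.

- **Upper bound.** A constant step size, chosen without knowing $\omega$, reaches gradient norm $\mathcal O(\mathcal E_\omega(\delta))$ (Theorem 1).
- **Lower bound.** For every $\omega$, some mirror map of that modulus makes this rate unimprovable by step-size schedules in the usual stable range (Theorem 2).
- **Other geometries.** The Hölder exponents remain valid as upper bounds in any norm and on any convex domain (Theorem 3).

Table 1 lists the main special cases.

## 2 Related Work

### 2.1 Markov Chain Optimization

Duchi et al. analyze mirror descent with ergodic data for convex loss [1]. Sun et al. [3], Dorfman and Levy [4], and Even [5] treat non-convex loss with Euclidean updates. The last two obtain $\sqrt{\tau/T}$ up to logarithms. Solodkin et al. give methods for Markovian noise in non-Euclidean geometry [6]. Recent papers extend mirror descent to iterate-dependent chains [7], non-ergodic chains [8], and general dependent observations [9]. These works study the cost of dependence in the data. We study the further cost caused by the mirror map.

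### 2.2 Non-Convex Mirror Descent

Zhang and He [10] and Davis et al. [11] bound stationarity measures defined through $\Phi$, and use smoothness of $\Phi$ to interpret them. The closest result to ours is by Fatkhullin and He [12]. For independent samples and a general mirror map, they bound the Bregman forward-backward envelope by $\mathcal O(T^{-1/2})$.

Translated to the gradient norm, their bound corresponds to the term $S=1$ of the sum (3) below. It gives the exponent $\nu/(1+\nu)$, which vanishes as $\nu\to0$. We show that this bound is tight for $\nu>1/2$ and is not tight for $\nu\le1/2$. The true exponent is never below $1/4$.

Azizian et al. [13] relate convergence rates to the growth of the Bregman divergence. Their results are local, near a solution satisfying a second-order condition.

**Table 1.** Squared gradient norm for $\omega(r)\asymp r^\nu+r$, with $N=T/\tau$. The second column is what [12] implies for a random iterate with constant probability. The last two columns are matching upper and lower bounds.

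| Regularity | From [12], independent samples | This paper, Markov chain | This paper, exact gradients |
|---|---|---|---|
| $1/2<\nu\le1$ | $T^{-\nu/(1+\nu)}$ | $N^{-\nu/(1+\nu)}$ | $T^{-2\nu/(1+\nu)}$ |
| $\nu=1/2$ | $T^{-1/3}$ | $N^{-1/3}(\ln N)^{-2/3}$ | $(T\ln T)^{-2/3}$ |
| $0<\nu<1/2$ | $T^{-\nu/(1+\nu)}$ | $N^{-1/(4-2\nu)}$ | $T^{-1/(2-\nu)}$ |
| $\nu=0$ | None | $N^{-1/4}$ | $T^{-1/2}$ |

### 2.3 Lower Bounds

Drori and Shamir [14] and Arjevani et al. [15] prove Euclidean lower bounds for finding stationary points. We borrow two ideas from [14]: prescribing a trajectory and interpolating a loss through it, and using noise to prevent the loss from decreasing. Our interpolation uses the convex-envelope formula of Azagra, Le Gruyer and Mudarra [16]. The main new ingredients are an inequality that couples all time scales of mirror descent (Lemma 3), and a mirror map for which it is sharp (Lemma 5).

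## 3 Markov Chain Mirror Descent Without the Decaying Set

### 3.1 Problem Settings

A network has a set $\mathcal V$ of $n$ nodes, and node $v$ holds a local loss $f_v$. We seek an approximate stationary point of

$$
f(x)=\frac1n\sum_{v\in\mathcal V}f_v(x),\qquad x\in\mathbb R^d .
$$

We use the following notation.

- $\|\cdot\|$ is the Euclidean norm, except in Theorem 3.
- $i_t$ is the node visited at step $t$, and $\mathcal F_t$ is the history up to the arrival at $i_t$.
- $B_\Phi(u,x)=\Phi(u)-\Phi(x)-\langle\theta,u-x\rangle$ is the Bregman divergence, where $\theta\in\partial\Phi(x)$ is the subgradient under consideration.
- $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise.
- A sum $\sum_{S\le M}$ runs over the powers of two $S=1,2,4,\dots,M$.

### 3.2 Algorithm

**Algorithm 1.** Start from $x_1$ and $\theta_1\in\partial\Phi(x_1)$. For $t=1,2,\dots$:

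1. Compute a stochastic gradient $g_t$ of $f_{i_t}$ at $x_t$ from the local data.
2. With $\Phi^*$ the convex conjugate of $\Phi$, set
$$
\theta_{t+1}=\theta_t-\eta_tg_t,\qquad x_{t+1}=\nabla\Phi^*(\theta_{t+1}).\tag{1}
$$
3. Move to a node $i_{t+1}$ drawn from the transition probabilities $P(i_t,\cdot)$.

The point $x_{t+1}$ minimizes $\eta_t\langle g_t,x\rangle+B_\Phi(x,x_t)$ over $\mathbb R^d$. Thus (1) is the MarchOn update with the decaying set replaced by the whole space.

## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 1 (Markov chain).** Let $\pi$ be uniform on $\mathcal V$. For some $\tau\ge2$ and all $v$, we have $\sum_{j\ge0}\|P^j(v,\cdot)-\pi\|_1\le\tau$.

Every irreducible aperiodic chain with stationary distribution $\pi$ satisfies this with $\tau$ equal to four times its mixing time.

**Assumption 2 (Smoothness).** Each $\nabla f_v$ is $1$-Lipschitz, and $f(x_1)-\inf f\le1$.

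**Assumption 3 (Bounded variance).** For all $v$ and $x$, we have $\|\nabla f_v(x)-\nabla f(x)\|\le\sigma$. Given $\mathcal F_t$, the vector $g_t$ has mean $\nabla f_{i_t}(x_t)$ and variance at most $\sigma^2$.

**Assumption 4 (Mirror map).** The function $\Phi:\mathbb R^d\to\mathbb R$ is $1$-strongly convex. Its subgradients at any two points $x,x'$ differ in norm by at most $\omega(\|x-x'\|)$. Here $\omega$ is continuous and concave on $[0,\infty)$, with $\omega(r)\ge2r$.

We allow $\omega(0)>0$, which covers non-differentiable maps such as $\frac12\|x\|^2+\|x\|_1$.

The normalization in Assumption 2 loses nothing. For smoothness $L$ and initial gap $\Delta$, divide $x$ by $R=\sqrt{\Delta/L}$, the losses by $\Delta$, and $\Phi$ by $R^2$. This replaces $\omega(r)$, $\sigma$ and $\eta_t$ by $\omega(Rr)/R$, $\sigma/\sqrt{L\Delta}$ and $L\eta_t$.

Define

$$
\delta^2=\frac1T+\sigma\sqrt{\frac\tau T},\qquad \psi(y)=\sup_{r\ge0}\,r\,(y-\omega(r)).\tag{2}
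$$

**Definition 1.** $\mathcal E_\omega(\delta)$ is the smallest $\epsilon\in\{\delta,2\delta,4\delta,\dots\}$ such that

$$
\sum_{S\le\epsilon/\delta}\frac{\psi(S\epsilon)}{S^3}\ \ge\ \delta^2 .\tag{3}
$$

By Lemma 1, this number exists and is at least $2\delta$.

### 4.2 Convergence Rate

#### 4.2.1 Upper Bound

**Theorem 1.** Suppose Assumptions 1–4 hold and $\mathcal E_\omega(\delta)\le1$. With $\eta_t=1/(6\lfloor T\delta^2\rfloor)$, Algorithm 1 satisfies

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\lesssim\mathcal E_\omega(\delta)^2 .
$$

**Remark 1.** Condition (3) has the following meaning. Over a stretch whose step sizes sum to $S$, the model typically travels $\mathcal O(S\delta)$. A gradient of norm $\epsilon$ therefore keeps its direction while $S\lesssim\epsilon/\delta$, and it moves $\theta_t$ by about $S\epsilon$. This forces a Bregman divergence of at least about $\psi(S\epsilon)$ between the endpoints. Lemma 3 shows that these divergences, weighted by $S^{-3}$ and summed over all scales, average to $\mathcal O(\delta^2)$.

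#### 4.2.2 Lower Bound

**Theorem 2.** Let $\omega$ be as in Assumption 4, let $\tau\ge2$, and suppose $\mathcal E_\omega(\delta)\le1$. Suppose also that $\sigma=0$ or $T/\tau\ge\max\{\sigma^2,\sigma^{-2}\}$. Then there are a chain, a mirror map and an initialization satisfying Assumptions 1 and 4 with the following property.

For every deterministic sequence $\eta_1,\dots,\eta_T\in[0,1]$, there are losses satisfying Assumptions 2 and 3 such that, with probability at least $1/2$,

$$
\min_{t\le T}\|\nabla f(x_t)\|\gtrsim\mathcal E_\omega(\delta).
$$

The schedule may depend on the mirror map and need not be monotone. Evaluating (3) gives the rates in Table 1.

**Corollary 1.** Let $\omega(r)=H(r^\nu+r)$ with $H\ge2$ and $0\le\nu\le1$. As $\delta\to0$, with constants depending on $H$ and $\nu$,

$$
\mathcal E_\omega(\delta)^2\asymp
\begin{cases}
\delta^{4\nu/(1+\nu)}, & \nu>1/2,\\
\delta^{4/3}\,(\ln(1/\delta))^{-2/3}, & \nu=1/2,\\
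\delta^{2/(2-\nu)}, & \nu<1/2.
\end{cases}
$$

Here $\delta\asymp(\tau/T)^{1/4}$ for fixed $\sigma>0$, and $\delta=T^{-1/2}$ for $\sigma=0$.

**Remark 2.** For $\nu=1$ the decaying set is unnecessary, and the rate is $\sqrt{\tau/T}$ with no logarithm. For every $\nu<1$, the worst-case rate without it is polynomially slower.

#### 4.2.3 General Norms and Constraints

Now let $\|\cdot\|$ be any norm and $\mathcal X$ a closed convex set. Let $x_{t+1}$ minimize $\eta\langle g_t,x\rangle+B_\Phi(x,x_t)$ over $\mathcal X$. We measure stationarity by

$$
\mathcal G(x)^2=8\max_{u\in\mathcal X}\big\{\langle\nabla f(x),x-u\rangle-2\|x-u\|^2\big\}.
$$

This does not involve $\Phi$, and it equals $\|\nabla f(x)\|_*^2$ when $\mathcal X=\mathbb R^d$.

**Theorem 3.** Suppose Assumptions 1 and 2 hold on $\mathcal X$ in this norm, and $\|\nabla f_v\|_*\le G$. Suppose $g_t$ is conditionally unbiased for $\nabla f_{i_t}(x_t)$, with $\mathbb E[\|g_t\|_*^2\mid\mathcal F_t]\le G^2$. Let $\Phi$ be differentiable and $1$-strongly convex on $\mathcal X$, with

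$$
B_\Phi(u,x)\le H\big(\|u-x\|^{1+\nu}+\|u-x\|^2\big),\qquad 0\le\nu<1 .
$$

For $T\ge\tau$ and $\eta=1/(4\lceil\sqrt{\tau T}\rceil)$,

$$
\frac1T\sum_{t=1}^T\mathbb E\,\mathcal G(x_t)^2\le C(G,H,\nu)\Big(\frac\tau T\Big)^{\max\{\frac1{4-2\nu},\,\frac\nu{1+\nu}\}} .
$$

**Remark 3.** The bound on $\|\nabla\Phi\|$ assumed in [2] gives the case $\nu=0$. For $1<p<2$, the map $\|x\|_p^p/(p(p-1))$ on the unit $\ell_p$ ball has $\nu=p-1$ and $H=2/(p(p-1))$. Its rate is therefore independent of the dimension.

## 5 Conclusion

Without the decaying set, the worst-case non-convex rate of Markov chain mirror descent is $\mathcal E_\omega(\delta)$. For Hölder maps, the sum defining this rate is dominated by the shortest time scale when $\nu>1/2$ and by the longest when $\nu<1/2$. At $\nu=1/2$ all scales contribute equally, which produces the logarithm.

Three limitations remain. Theorem 2 does not cover adaptive steps or steps longer than $1/L$. Its mirror map depends on the horizon, and a particular map of the same modulus may converge faster. Finally, Theorem 3 is only an upper bound, and it does not recover the logarithmic gain at $\nu=1/2$.

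## Appendix

### A.1 Proof of Theorem 1

Put $\epsilon=\mathcal E_\omega(\delta)$, $M=\epsilon/\delta$, $\ell=\lfloor T\delta^2\rfloor$, $K_0=\lceil T/\ell\rceil$ and $K=K_0+M$. Since $\delta\le\epsilon\le1$ and $\ell\ge T\delta^2/2$,

$$
K_0\le3\delta^{-2},\qquad K\le4\delta^{-2},\qquad \tau\sigma^2/\ell\le2\delta^2 .\tag{4}
$$

For the analysis, continue the algorithm for $K$ blocks of $\ell$ steps. Write

$$
y_k=x_{k\ell+1},\quad \vartheta_k=\theta_{k\ell+1},\quad p_k=\nabla f(y_k),\quad u_k=y_{k+1}-y_k .
$$

Define the gradient error $e_k$ and the movement $r_k$ within block $k$ by

$$
\vartheta_{k+1}-\vartheta_k=-\tfrac16(p_k+e_k),\qquad r_k^2=\frac1\ell\sum_{j=0}^{\ell-1}\|x_{k\ell+1+j}-y_k\|^2 .
$$

Finally, set

$$
D_k(S)=\langle\vartheta_{k+S}-\vartheta_k,\ y_{k+S}-y_k\rangle,\qquad
\Lambda=1+\|p_K\|^2+\sum_{k=0}^{K-1}\big(\|u_k\|^2+\|e_k\|^2+r_k^2\big).
$$

Lemma 2 and (4) give $\mathbb E\Lambda\lesssim1$.

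Fix $k<K_0$, and let $E_k=\sum_{j=k}^{k+M-1}(\|u_j\|+\|e_j\|)$. By smoothness, $\|p_j+e_j-p_k\|\le E_k$ for $k\le j<k+M$. Hence

$$
\|\vartheta_{k+S}-\vartheta_k\|\ge\tfrac S6\,(\|p_k\|-E_k)\qquad(S\le M).
$$

Suppose $\|p_k\|\ge2E_k$ and $\lambda:=\|p_k\|/(12\epsilon)\ge1$. Then the right side is at least $\lambda S\epsilon$, so Lemma 1 and (3) give $\sum_{S\le M}S^{-3}D_k(S)\ge\lambda^2\delta^2$. In every case, therefore,

$$
\|p_k\|^2\le4E_k^2+144\epsilon^2+144M^2\sum_{S\le M}S^{-3}D_k(S).
$$

Sum over $k<K_0$. Cauchy–Schwarz gives $\sum_kE_k^2\lesssim M^2\Lambda$, and (4) gives $K_0\epsilon^2\le3M^2$. Lemma 3 bounds the last term. Thus $\sum_{k<K_0}\|p_k\|^2\lesssim M^2\Lambda$, and

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{2\ell}T\sum_{k<K_0}\mathbb E\big(\|p_k\|^2+r_k^2\big)\lesssim\delta^2M^2=\epsilon^2 .\qquad\blacksquare
$$

### A.2 Proof of Theorem 2

The model has three parts, $x=(y,c,w)$. The part $y$ circles slowly under a large gradient. The scalar $c$ advances steadily, which separates the iterates. The part $w$ uses the noise to regain the loss that the other two give up.

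**The mirror map and the chain.** Let $M=\mathcal E_\omega(\delta)/(2\delta)$. Minimality in Definition 1 gives $\sum_{S\le M}\psi(SM\delta)/S^3<\delta^2$. Let $a\in(0,1)$ be a small absolute constant, and put $\rho=a\delta$ and $\beta=\sqrt a\,\delta$. By Lemma 1,

$$
\sum_{S\le M}\psi(SM\rho)/S^3\le\rho^2 .\tag{5}
$$

Take $\Phi_0,R_s,X,\Theta$ from Lemma 5. Take the chain, the function $W$ and the vectors $\zeta_v$ from Lemma 6. Define

$$
\Phi(y,c,w)=\Phi_0(y)+\tfrac12c^2+\tfrac12\|w\|^2 .
$$

Its subgradients have modulus at most $r+\omega(r)/2\le\omega(r)$. Start at $x_1=(X(0),0,0)$ and $\theta_1=(\Theta(0),0,0)$.

**The trajectory.** Given the schedule, let $s_t=\sum_{j<t}\eta_j$. Starting from $\vartheta_1=\Theta(0)$, define

$$
e_t=\vartheta_t-\Theta(s_t),\quad p_t=e_t-\dot\Theta(s_t),\quad \vartheta_{t+1}=\vartheta_t-\eta_tp_t,\quad y_t=\nabla\Phi_0^*(\vartheta_t).
$$

Since $\|\ddot\Theta\|\le14\rho$, Taylor's formula gives $\|e_{t+1}-(1-\eta_t)e_t\|\le7\rho\eta_t^2$. Induction yields

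$$
\|e_t\|\le7\rho,\qquad\|e_{t+1}-e_t\|\le14\rho\eta_t,\qquad\|p_{t+1}-p_t\|\le28\rho\eta_t .\tag{6}
$$

The map $\nabla\Phi_0^*$ is $1$-Lipschitz and commutes with $R_s$. So $b_t:=y_t-X(s_t)$ has norm at most $7\rho$, and

$$
\|y_{t+1}-R_{\eta_t}y_t\|\le\|e_{t+1}-R_{\eta_t}e_t\|\lesssim\rho\eta_t .
$$

Also $\|R_{\eta_t}y_t-y_t\|\le\|X(s_{t+1})-X(s_t)\|+2\eta_t\|b_t\|$. Therefore

$$
\|y_{t+1}-y_t\|\lesssim\rho\eta_t .\tag{7}
$$

**The loss values.** Let $F_t=\sum_{j<t}\langle p_j,y_{j+1}-y_j\rangle$. By (6) and (7), for all $t,t'$,

$$
\|p_{t'}-p_t\|\lesssim\rho|s_{t'}-s_t|,\qquad
|F_{t'}-F_t-\langle p_t,y_{t'}-y_t\rangle|\lesssim\rho^2|s_{t'}-s_t|^2 .\tag{8}
$$

Since $b_1=0$, summation by parts gives

$$
F_t=\sum_{j<t}\int_{s_j}^{s_{j+1}}\langle p_j,\dot X(s)\rangle\,ds+\langle p_t,b_t\rangle-\sum_{j<t}\langle p_{j+1}-p_j,b_{j+1}\rangle .
$$

On $[s_j,s_{j+1}]$ we have $\|p_j+\dot\Theta(s)\|\le21\rho$. By Lemma 5(c), each integrand is thus $\mathcal O(\rho^2)$, and $\|p_t\|\lesssim M\rho\le a$. It follows that

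$$
|F_t|\lesssim\rho^2s_t+M\rho^2\le a\delta^2s_t+a .\tag{9}
$$

**Interpolation.** For each good node sequence of Lemma 6 and each $t\le T$, prescribe at the point $(y_t,\beta s_t,w_t)$

$$
\text{the value }\ F_t-\beta^2s_t+W(w_t)\quad\text{and the gradient }\ (p_t,-\beta,\nabla W(w_t)).
$$

Points with indices $t,t'$ are at distance at least $\beta|s_t-s_{t'}|$, and $\rho/\beta=\sqrt a$. Moreover, $\nabla W$ is $\frac1{10}$-Lipschitz. For small $a$, (8) therefore shows that any two prescribed triples $(x,F,g)$ and $(x',F',g')$ satisfy

$$
\|g-g'\|\le\tfrac14\|x-x'\|,\qquad|F'-F-\langle g,x'-x\rangle|\le\tfrac1{16}\|x-x'\|^2 .\tag{10}
$$

By (9) and Lemma 6, each triple also satisfies

$$
F-\tfrac12\|g\|^2\ge\frac{\delta^2s_t}{800}-\frac12-\mathcal O(a\delta^2s_t+a)\ge-1
$$

for small $a$. Lemma 4(ii) provides an interpolant $f\ge-1$ with $1$-Lipschitz gradient and $f(x_1)=0$.

Set $f_v(x)=f(x)+\langle\zeta_v,w\rangle$ and $g_t=\nabla f_{i_t}(x_t)$. Assumptions 2 and 3 hold. On every good sequence, Algorithm 1 follows the prescribed points by induction. Hence

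$$
\|\nabla f(x_t)\|\ge\max\{\beta,\ \|\dot\Theta(s_t)\|-7\rho\}\ge\tfrac18\|\dot\Theta(s_t)\|\gtrsim M\rho\gtrsim\mathcal E_\omega(\delta),
$$

where the second inequality uses $\beta\ge\rho$. $\blacksquare$

### A.3 Proof of Corollary 1

By Lemma 1, doubling $\epsilon$ multiplies the left side of (3) by at least four. So it suffices to solve (3) up to constant factors.

Let $\nu>0$ and $q=1+1/\nu$. Then $\psi(y)\asymp y^q$ for $y\le1$. For $\epsilon^2\le\delta$, the left side of (3) has order

$$
\epsilon^q\sum_{S\le\epsilon/\delta}S^{q-3}\asymp
\begin{cases}
\epsilon^q, & q<3,\\
\epsilon^3\ln(2\epsilon/\delta), & q=3,\\
\epsilon^q(\epsilon/\delta)^{q-3}, & q>3.
\end{cases}
$$

Equating this with $\delta^2$ gives the stated values. They satisfy $\epsilon^2\le\delta$ for small $\delta$.

For $\nu=0$, we have $\psi(y)=(y-H)_+^2/(4H)$. The sum vanishes when $\epsilon^2\le H\delta$. When $2H\delta\le\epsilon^2\le8H\delta$, its last term has order $\delta^{3/2}$, which exceeds $\delta^2$ for small $\delta$. $\blacksquare$

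### A.4 Proof of Theorem 3

Constants here may depend on $G,H,\nu$. Let $N=T/\tau$ and $\ell=\lceil\sqrt{\tau T}\rceil$, so that $\tau\le\ell\le T$.

**An inequality on time intervals.** We use the classical Poisson equation method [17]. The function $\tilde f_v=\sum_{j\ge0}\sum_w(P^j(v,w)-\frac1n)f_w$ is $\tau G$-Lipschitz and satisfies $f_v-f=\tilde f_v-\sum_wP(v,w)\tilde f_w$.

Let $u\in\mathcal X$ be $\mathcal F_a$-measurable, and put $A_t=\tilde f_{i_t}(x_t)-\tilde f_{i_t}(u)$ for $t\ge a$. Since $\|x_{t+1}-x_t\|\le\eta\|g_t\|_*$,

$$
\mathbb E[f(x_t)-f(u)]\le\mathbb E[f_{i_t}(x_t)-f_{i_t}(u)+A_{t+1}-A_t]+\eta\tau G^2 .
$$

Smoothness and the standard mirror descent inequality give

$$
\mathbb E[f_{i_t}(x_t)-f_{i_t}(u)]\le\mathbb E\Big[\frac{\|x_t-u\|^2}2+\frac{B_\Phi(u,x_t)-B_\Phi(u,x_{t+1})}\eta\Big]+\frac{\eta G^2}2 .
$$

Sum these bounds and use $|A_t|\le B_\Phi(u,x_t)/(2\eta)+\eta\tau^2G^2$. We obtain

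$$
\sum_{t=a}^{b-1}\mathbb E\Big[f(x_t)-f(u)-\frac{\|x_t-u\|^2}2\Big]\le\mathbb E\frac{3B_\Phi(u,x_a)-B_\Phi(u,x_b)}{2\eta}+2\eta\tau G^2(b-a+\tau).\tag{11}
$$

Set $x_t=x_1$ for $t\le0$. With $u=x_a$, (11) also holds for $a\le0<b$. Telescoping gives

$$
\sum_{a=a_0}^{a_1}\big(f(x_a)-f(x_{a+j})\big)\le j\qquad\text{whenever }a_0\le1-j.\tag{12}
$$

**Movement of the model.** Let $V_k=\frac1T\sum_{b=1}^{2T}\mathbb E\|x_b-x_{b-k}\|^2$. For $k\le\ell$, sum (11) over $1\le b\le2T$ with $a=b-k$ and $u=x_a$. Strong convexity and (12) yield

$$
V_k\le\frac\ell{2T}+\frac12\max_{j\le\ell}V_j+\frac{2\tau G^2}\ell .
$$

Thus $V_k\lesssim N^{-1/2}$ for $k\le\ell$. By the triangle inequality, $V_k\lesssim S^2N^{-1/2}$ for every positive integer $S$ and $k\le S\ell$.

**Stationarity.** Fix $\beta\in(0,1]$ and an integer $S\ge1$ with $m=S\ell\le T$. For $1\le a\le T$, let $u^\circ$ attain the maximum defining $\mathcal G(x_a)$, and put $u=x_a+\beta(u^\circ-x_a)$. Optimality along the segment gives $\|u^\circ-x_a\|\le\mathcal G(x_a)/4\le G/4$. By smoothness,

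$$
f(x_a)-f(u)\ge\beta\,\mathcal G(x_a)^2/8+\|u-x_a\|^2 .
$$

So each bracket on the left of (11) is at least

$$
\beta\,\mathcal G(x_a)^2/8+f(x_t)-f(x_a)-\|x_t-x_a\|^2 .
$$

Sum (11) with $b=a+m$ over $1-m\le a\le T$, using $u=x_1$ when $a\le0$, and divide by $mT$. Write $\bar{\mathcal G}^2$ for the average in the theorem. By (12), the bound on $V_k$, and Jensen's inequality,

$$
\beta\bar{\mathcal G}^2\lesssim S^2N^{-1/2}+\frac{(\beta\bar{\mathcal G})^{1+\nu}}S,
\qquad\text{so}\qquad
\bar{\mathcal G}^2\lesssim\frac{S^2}{\beta\sqrt N}+\Big(\frac{\beta^\nu}S\Big)^{2/(1-\nu)} .
$$

The choice $\beta=1$, $S=\lfloor N^{(1-\nu)/(8-4\nu)}\rfloor$ gives $N^{-1/(4-2\nu)}$. The choice $S=1$, $\beta=N^{-(1-\nu)/(2+2\nu)}$ gives $N^{-\nu/(1+\nu)}$. Both satisfy $S\ell\le T$. $\blacksquare$

### A.5 Useful Lemmas

Concavity and nonnegativity imply that $\omega$ is nondecreasing and subadditive, and that $\omega(r)/r$ is nonincreasing.

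**Lemma 1.** The function $\psi$ is nondecreasing and unbounded. It satisfies $0\le\psi(y)\le y^2/8$, and $\psi(\lambda y)\ge\lambda^2\psi(y)$ for $\lambda\ge1$. Under Assumption 4, for $\theta\in\partial\Phi(x)$ and $\theta'\in\partial\Phi(x')$,

$$
\langle\theta-\theta',x-x'\rangle\ge\max\{\|x-x'\|^2,\ \psi(\|\theta-\theta'\|)\}.
$$

*Proof.* The properties of $\psi$ follow from (2), $\omega(r)\ge2r$ and $\omega(\lambda r)\le\lambda\omega(r)$. The bound by $\|x-x'\|^2$ is strong convexity.

For any convex $\Phi$ and any $z$, expanding $B_\Phi(x'+z,x)\ge0$ gives

$$
\langle\theta-\theta',z\rangle\le B_\Phi(x',x)+B_\Phi(x'+z,x').\tag{13}
$$

The first term on the right is at most $\langle\theta-\theta',x-x'\rangle$. The second is at most $\|z\|\omega(\|z\|)$. Maximize over $z$. $\blacksquare$

**Lemma 2.** In the notation of A.1, $\mathbb E\Lambda\lesssim1+K\tau\sigma^2/\ell$.

*Proof.* Write the sum of the first $j$ stochastic gradients in block $k$ as $jp_k+Y_j+Z_j$. Here $Y_j$ collects the terms $\nabla f_{i_t}(x_t)-\nabla f_{i_t}(y_k)$, so $\|Y_j\|\le\ell r_k$. The vector $Z_j$ collects the martingale differences $g_t-\nabla f_{i_t}(x_t)$ and the terms $\zeta_{i_t}$, where $\zeta_v=\nabla f_v(y_k)-p_k$.

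Condition on the history at the start of the block. The $\zeta_v$ are then fixed, have mean zero, and have norm at most $\sigma$. Assumption 1 gives $\sum_{h\ge0}|\mathbb E\langle\zeta_{i_t},\zeta_{i_{t+h}}\rangle|\le\tau\sigma^2$. Hence $\mathbb E\|Z_j\|^2\le6\tau\sigma^2\ell$, and

$$
z_k^2:=\frac{\|Z_\ell\|^2}{\ell^2}+\frac1{\ell^3}\sum_{j<\ell}\|Z_j\|^2
\qquad\text{satisfies}\qquad \mathbb Ez_k^2\le\frac{12\tau\sigma^2}\ell .
$$

Let $D=D_k(1)$ and $y^\lambda=\nabla\Phi^*(\vartheta_k+\lambda(\vartheta_{k+1}-\vartheta_k))$ for $\lambda\in[0,1]$. Strong convexity and monotonicity of $\nabla\Phi^*$ give

$$
\|y^\lambda-y_k\|^2\le\lambda\langle\vartheta_{k+1}-\vartheta_k,\ y^\lambda-y_k\rangle\le D .
$$

Since $\nabla\Phi^*$ is $1$-Lipschitz, $x_{k\ell+1+j}$ is within $(2r_k+z_k+\|Z_j\|/\ell)/6$ of $y^{j/\ell}$. Taking the root mean square over $j$ gives $r_k\le\sqrt D+(r_k+z_k)/3$. Therefore

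$$
\|e_k\|\le r_k+z_k\le\tfrac32(\sqrt D+z_k).
$$

Smoothness and $\|u_k\|^2\le D$ now yield

$$
f(y_{k+1})-f(y_k)\le-6D+\tfrac12\|e_k\|^2+\|u_k\|^2\le-D+3z_k^2 .
$$

Sum over $k$, and use $\|p_K\|^2\le2(f(y_K)-\inf f)$. This gives $\Lambda\lesssim1+\sum_kz_k^2$. $\blacksquare$

**Lemma 3.** In the notation of A.1, every realization satisfies

$$
\sum_{S\le M}S^{-3}\sum_{k=0}^{K-S}D_k(S)\lesssim\Lambda .
$$

*Proof.* Extend $y_k,\vartheta_k,p_k$ to all integers by keeping them constant for $k\le0$ and for $k\ge K$. Outside $[0,K)$ put $e_k=0$ and $b_k=p_k$. Inside put $b_k=0$. Then $\vartheta_{k+1}-\vartheta_k=-(p_k+e_k-b_k)/6$ for all $k$, and all $D_k(S)$ are nonnegative.

Let $Q_S(j)=(S-|j|)_+/S^2$, which is a probability distribution on $\mathbb Z$. Each pair of increments $j,j'$ lies in $(S-|j-j'|)_+$ intervals of length $S$. With inner products and norms of sequences summed over $\mathbb Z$, this gives

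$$
\frac6{S^3}\sum_{k\in\mathbb Z}D_k(S)=\frac1S\Big[-\langle p,u\rangle-\langle Q_S*e,u\rangle+\langle Q_S*b,u\rangle+\langle p-Q_S*p,u\rangle\Big].
$$

Smoothness gives $-\langle p,u\rangle\le1+\frac12\|u\|^2$. The second term is at most $\|e\|\|u\|$. The third involves only indices within $S$ of either end, so it is at most $\sqrt S(\|p_0\|+\|p_K\|)\|u\|$, where $\|p_0\|^2\le2$. After division by $S$ and summation over powers of two, these three terms contribute $\mathcal O(\Lambda)$.

For the fourth term, consider the finitely supported sequence $z=\sum_{S\le M}(p-Q_S*p)/S$. Let $p'_k=p_{k+1}-p_k$, so $\|p'\|\le\|u\|$. For $0<|\xi|\le\pi$, the Fourier transforms satisfy

$$
\|\hat z(\xi)\|=\|\widehat{p'}(\xi)\|\sum_{S\le M}\frac{1-\hat Q_S(\xi)}{S\,|e^{\mathrm i\xi}-1|} .
$$

The function $\hat Q_S$ is a normalized Fejér kernel, so $0\le1-\hat Q_S(\xi)\le\min\{1,S^2\xi^2\}$. Also $|e^{\mathrm i\xi}-1|\ge2|\xi|/\pi$. The sum is therefore at most

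$$
\frac\pi2\sum_{S\le M}\min\Big\{S|\xi|,\frac1{S|\xi|}\Big\}\le2\pi .
$$

By Plancherel's identity, $\langle z,u\rangle\le2\pi\|u\|^2\lesssim\Lambda$. $\blacksquare$

**Lemma 4 (Extension; see [16] and [14]).** Consider a family of triples $(x_j,F_j,g_j)$, and let $A_j(x)=F_j+\langle g_j,x-x_j\rangle$.

(i) Suppose $\phi(0)=0$ and $\phi(z+h)+\phi(z-h)-2\phi(z)\le\chi(h)$ for all $z,h$. Suppose $A_k\le U_j:=A_j+\phi(\cdot-x_j)$ for all $j,k$. Then the convex envelope $\Psi$ of $\inf_jU_j$ satisfies $\Psi(x_j)=F_j$ and $g_j\in\partial\Psi(x_j)$. Its second differences are at most $\chi$.

(ii) If all pairs of triples satisfy (10), they have an interpolant $f$ with $1$-Lipschitz gradient and $f\ge\inf_j(F_j-\frac12\|g_j\|^2)$.

*Proof.* (i) The inequalities $A_j\le\Psi\le U_j$ give the values and subgradients. For a convex combination $x=\sum_k\lambda_kz_k$ and any indices $j_k$,

$$
\Psi(x+h)+\Psi(x-h)\le\sum_k\lambda_k\big[U_{j_k}(z_k+h)+U_{j_k}(z_k-h)\big]\le2\sum_k\lambda_kU_{j_k}(z_k)+\chi(h).
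$$

Take the infimum over such combinations.

(ii) Apply (i) to the triples $(x_j,\ F_j+\frac12\|x_j\|^2,\ g_j+x_j)$ with $\phi=\|\cdot\|^2$. The hypothesis holds because $\frac12-\frac1{16}\ge\frac14(\frac54)^2$. Set $f=\Psi-\frac12\|\cdot\|^2$. Then $f+\frac12\|\cdot\|^2$ is convex and $f-\frac12\|\cdot\|^2$ is concave, so $\nabla f$ is $1$-Lipschitz. Every $U_j$ lies above the convex function $\frac12\|\cdot\|^2+\inf_k(F_k-\frac12\|g_k\|^2)$, and hence so does $\Psi$. $\blacksquare$

**Lemma 5 (The mirror map).** Suppose (5) holds. In dimension $\mathcal O(\ln2M)$ there are a function $\Phi_0$, a one-parameter orthogonal group $R_s$ with $\|R_s-I\|\le2|s|$, and orbits $X(s)=R_sX(0)$ and $\Theta(s)=R_s\Theta(0)$ such that:

(a) $\Phi_0-\frac12\|\cdot\|^2$ is convex, and its subgradients have modulus at most $\omega/2$;

(b) $\Phi_0\circ R_s=\Phi_0$ and $\Theta(s)\in\partial\Phi_0(X(s))$;

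(c) $\|\dot X\|\lesssim\rho$, $\|\ddot\Theta\|\le14\rho$, $|\langle\dot\Theta,\dot X\rangle|\lesssim\rho^2$, and $\|\dot\Theta\|\asymp M\rho$.

*Proof.* For powers of two $S\le M$, define $\alpha_S\ge0$ by

$$
\alpha_S^2=\frac{\psi(SM\rho)}{S^3\rho^2}+\mathbf 1_{\{S=M\}} .
$$

Then $\sum_S\alpha_S^2\le2$ and $\alpha_M\ge1$. Identifying $\mathbb C$ with $\mathbb R^2$, set

$$
\begin{aligned}
X(s)&=\rho\Big(e^{\mathrm is},\ \big(\alpha_SSe^{\mathrm is/S},\ \alpha_SSe^{2\mathrm is/S}\big)_{S\le M}\Big),\\
Y(s)&=\rho\Big(e^{\mathrm is},\ \big(4\alpha_SS^2e^{\mathrm is/S},\ -\alpha_SS^2e^{2\mathrm is/S}\big)_{S\le M}\Big).
\end{aligned}
$$

Let $R_s$ rotate each coordinate at its displayed frequency. The two coordinates of each scale cancel in $\langle\dot X,\dot Y\rangle$. Direct computation gives

$$
\langle\dot X,\dot Y\rangle=\rho^2,\quad\|\dot X\|^2\le11\rho^2,\quad\|\dot Y\|\le7M\rho,\quad\|\ddot X\|^2\le35\rho^2,\quad\|\ddot Y\|^2\le65\rho^2 .\tag{14}
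$$

The identity $4(1-\cos t)-(1-\cos2t)=2(1-\cos t)^2$ gives

$$
A(h):=\langle Y(s),X(s)-X(s+h)\rangle=\rho^2\Big[1-\cos h+2\sum_{S\le M}\alpha_S^2S^3\big(1-\cos\tfrac hS\big)^2\Big].
$$

We claim that

$$
A(h)\ge\psi\big(\|Y(s+h)-Y(s)\|/22\big).\tag{15}
$$

By periodicity, assume $|h|\le\pi M$. By (14) and $7\pi<22$, it suffices to show $A(h)\ge\psi(M\rho|h|/\pi)$.

If $|h|\le\pi$, Lemma 1 and (5) give $\psi(M\rho|h|/\pi)\le\rho^2h^2/\pi^2\le\rho^2(1-\cos h)$. Otherwise some $S\le M$ has $\pi/2<|h|/S\le\pi$. Its term alone is at least $\psi(SM\rho)\ge\psi(M\rho|h|/\pi)$. This proves (15).

Let $\phi(z)=\int_0^{\|z\|}\omega(r)\,dr$, which is at least $\frac12\|z\|\omega(\|z\|)$. Taking $r=22\|z\|$ in the definition of $\psi$, (15) gives

$$
\langle Y(s)-Y(s+h),z\rangle\le A(h)+968\,\phi(z).\tag{16}
$$

Next we bound the second differences of $\phi$. For $\|z\|\ge\|z'\|>0$ and $r=\|z-z'\|\le2\|z\|$,

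$$
\|\nabla\phi(z)-\nabla\phi(z')\|\le\omega(r)+2r\,\omega(\|z\|)/\|z\|\le5\omega(r).
$$

By convexity and continuity, the second differences of $\phi$ with increment $z$ are thus at most $10\|z\|\omega(\|z\|)$.

By (16), Lemma 4(i) applies to the triples $(X(s),0,Y(s))$ with the function $968\phi$. The resulting convex function $\Psi$ is invariant under $R_s$, because the family of triples is invariant and $\phi$ is radial.

A Bregman divergence of a convex function is bounded by the corresponding second difference. So $B_\Psi(x+z,x)\lesssim\|z\|\omega(\|z\|)$. Apply (13) to $\Psi$ with $\|x-x'\|\le r=\|z\|$. It shows that the subgradients of $\Psi$ have modulus at most $C\omega$, for an absolute constant $C\ge1$.

Put $\kappa=1/(2C)$, $\Phi_0=\frac12\|\cdot\|^2+\kappa\Psi$ and $\Theta=X+\kappa Y$. Then (a) and (b) hold, and (14) gives the upper bounds in (c). The first coordinate of scale $M$ gives $\|\dot\Theta\|\ge4\kappa M\rho$. $\blacksquare$

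**Lemma 6 (Noise raises the loss).** Under the hypotheses of Theorem 2, there exist:

- a chain on $n$ nodes satisfying Assumption 1;
- a function $W:\mathbb R^n\to\mathbb R$ with $W(0)=0$ and $\frac1{10}$-Lipschitz gradient;
- vectors $\zeta_v$ with $\sum_v\zeta_v=0$ and $\|\zeta_v\|\le\sigma$;
- a set of node sequences, called *good*, of probability at least $1/2$.

For every good sequence and all steps in $[0,1]$, the recursion $w_1=0$, $w_{t+1}=w_t-\eta_t(\nabla W(w_t)+\zeta_{i_t})$ satisfies

$$
W(w_t)-\tfrac12\|\nabla W(w_t)\|^2\ge\frac{\delta^2s_t}{800}-\frac12\qquad(t\le T),
$$

where $s_t=\sum_{j<t}\eta_j$.

*Proof.* If $\sigma=0$, take one node and $W=0$, and use $\delta^2s_t\le1$.

Otherwise let $N=T/\tau$, $\gamma=1/(100\sqrt N)$ and $n=\lceil2\sigma/\gamma\rceil$. The hypothesis on $N$ gives

$$
\gamma\le\sigma/100,\qquad n\gamma^2\le0.03,\qquad\delta^2\le200\,\sigma\gamma .
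$$

At each step, the chain jumps to a uniform node with probability $2/\tau$, and otherwise stays. Assumption 1 holds. Call a sequence good if it consists of at most $5N$ runs of equal nodes. By Markov's inequality this has probability at least $1/2$.

With $\mathbf e_v$ the $v$-th basis vector, define

$$
\Gamma(r)=\gamma r-10\gamma^2\sin\frac r{10\gamma},\qquad
W(w)=\sum_v\Big(\Gamma(w_v)-\frac{\sigma w_v}n\Big),\qquad
\zeta_v=\sigma\Big(\frac{\mathbf 1}n-\mathbf e_v\Big).
$$

Then $0\le\Gamma'\le2\gamma$ and $|\Gamma''|\le\frac1{10}$. Coordinate $v$ is updated by

$$
r\mapsto r-\eta_t\Gamma'(r)+\eta_t\sigma\mathbf 1_{\{i_t=v\}} .
$$

The map $r\mapsto r-\eta_t\Gamma'(r)$ is increasing and fixes every point of the lattice $20\pi\gamma\mathbb Z$. Hence each coordinate, rounded down to this lattice, never decreases. In particular $w_t\ge0$.

During a run at $v$ with total step size $s$, coordinate $v$ gains at least $\sigma s/2$. Its rounded value therefore gains at least $\sigma s/2-20\pi\gamma$. On a good sequence,

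$$
\sum_v(w_t)_v\ge\sigma s_t/2-100\pi\gamma N .
$$

For $w\ge0$ we have $W(w)\ge\frac\gamma2\sum_vw_v-10n\gamma^2$. Also $\|\nabla W\|^2\le4n\gamma^2$. Thus

$$
W(w_t)-\tfrac12\|\nabla W(w_t)\|^2\ge\frac{\sigma\gamma s_t}4-50\pi\gamma^2N-12n\gamma^2\ge\frac{\delta^2s_t}{800}-\frac12 .\qquad\blacksquare
$$
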